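# Tracking the Reverse Diffusion through the Score Singularity with Non-isotropic Gaussian Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of low-dimensional data blows up as the noise vanishes. When the data manifold is given, a known remedy is to treat tangential and normal directions differently. We determine what this idea can achieve in the reverse steps of a Euclidean diffusion model. We study samplers with Gaussian steps started from the exact noisy law, in fixed dimension and at the population level, and we measure their error by the total variation distance between whole trajectories.

Suppose the data have a density on a $C^2$ submanifold whose second fundamental form is nonzero at almost every data point. Then the least number of steps that reaches noise level $\sigma_{\min}$ at fixed accuracy is $\log_2\log(1/\sigma_{\min})+O(1)$. With isotropic steps it is of order $\log^2(1/\sigma_{\min})$.

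For an arbitrary distribution and geometric noise schedules, we compute the best possible error when first $\sigma_{\min}\to0$ and then the schedule is refined. It equals the mass of the unrectifiable part of the data, which is the part that has no density on any countable union of submanifolds. This limit is attained by Plane-DM, a sampler that predicts one affine plane per step and is given neither a manifold nor a dimension. Exact moment matching can fail to attain it.

## 1 Introduction

Diffusion models [2, 3] generate data by a chain of Gaussian steps that imitates the time reversal of a noising process. The discrepancy between the laws of the two trajectories is what the variational training objective measures. It is also what convergence proofs based on Girsanov's theorem control [4, 5, 6].

For low-dimensional data, the score diverges as the noise level $\sigma$ tends to zero. Liu, Zhang and Li [1] located this divergence for a known smooth manifold: it is the pull $(x^*-\tilde x)/\sigma^2$ from a noisy point $\tilde x$ to its nearest point $x^*$. They reduce its effect by adding non-isotropic forward noise or by training only the tangential score, and they leave open the case in which no manifold is specified.

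Their work raises two questions. How much can be gained by separating the two kinds of directions? And for which data is such a separation possible at all?

**Our work.** We keep the standard forward process and allow every reverse step an arbitrary mean and covariance. We answer both questions for the total variation error of the trajectory, with exact initialization and in fixed dimension. The contributions are the following.

- **The singular part of the score (Theorem 3.1).** For any distribution, along the diffusion path, the score is the pull toward a locally chosen plane plus a remainder of finite energy exactly when the path ends in the rectifiable part of the data. Elsewhere, no affine field updated on a geometric schedule leaves a remainder of finite energy.

- **The exact limit of Gaussian steps (Theorem 4.1).** On geometric schedules run to zero noise, every Gaussian sampler has error at least the unrectifiable mass. Every isotropic one has error at least the singular continuous mass. Both bounds are attained as the schedule is refined, by population minimizers of an explicit loss.

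- **The optimal number of steps (Theorem 5.1).** For a density on an almost everywhere curved $C^2$ manifold, with a free choice of schedule, non-isotropic noise lowers the optimal number of steps from order $\log^2(1/\sigma_{\min})$ to $\log_2\log(1/\sigma_{\min})+O(1)$.

## 2 Backgrounds and preliminaries

### 2.1 Diffusion models and Gaussian samplers

Let $\mu$ be a Borel probability measure on $\mathbb R^n$. We use the variance exploding process with time $t=\sigma^2$:
$$X_t=X_0+W_t,\qquad X_0\sim\mu,\qquad p_t=\mu*\gamma_t,$$
where $\gamma_t$ is the density of $\mathcal N(0,tI)$. As $t$ decreases, it solves the reverse SDE $dX_t=-\nabla\log p_t(X_t)\,dt+d\overline W_t$.

A *schedule* is a deterministic sequence $1=t_0>t_1>\cdots>0$. It is *geometric* if $t_k=r^k$ for some $r\in(0,1)$. Write
$$\sigma_k=\sqrt{t_k},\qquad r_k=t_{k+1}/t_k,\qquad Y_k=X_{t_k},\qquad Z_k=W_{t_k}/\sigma_k.$$
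We denote by $\mathbb E_k$ the expectation given $\mathcal F_k=\sigma(Y_0,\dots,Y_k)$, and by $\mathbb E_x$ the expectation given $X_0=x$. The Brownian bridge formula reads
$$Y_{k+1}=r_kY_k+(1-r_k)X_0+\sqrt{r_k(1-r_k)t_k}\;\zeta,\tag{1}$$
where $\zeta$ is standard Gaussian and independent of $X_0$ and $\mathcal F_k$. Let $K_k(y)$ be the law of $Y_{k+1}$ given $Y_k=y$.

A *Gaussian sampler* starts from $p_1$ and draws $Y_{k+1}$ from a nondegenerate Gaussian whose mean and covariance are arbitrary Borel functions of $Y_0,\dots,Y_k$. It is *isotropic* if all its covariances are multiples of $I$. For $N\le\infty$, its error $\mathrm{TV}_N$ is the total variation distance between its law $\mathbb Q$ and the true law $\mathbb P$ of $(Y_k)_{k\le N}$.

### 2.2 Rectifiable measures and notation

A measure is *$d$-rectifiable* if it is absolutely continuous with respect to the Hausdorff measure $\mathcal H^d$ and is carried by countably many $d$-dimensional Lipschitz graphs. Lipschitz images or $C^1$ submanifolds give the same notion [21]. For $d=0$ it means atomic, and for $d=n$ it means absolutely continuous.

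There are disjoint Borel sets $R_0,\dots,R_n$, unique up to $\mu$-null sets, such that $\mu|_{R_d}$ is the largest $d$-rectifiable part of $\mu$. Put $R=\bigcup_dR_d$. The condition $\mu(R)=1$ is a broad form of the manifold hypothesis. It permits mixed dimensions, corners, intersections, and arbitrary integrable densities.

For an affine plane $L$ of any dimension, $\Pi_L$ is the nearest-point map onto $L$, $P_L$ is its linear part, and $P_L^\perp=I-P_L$. We write $H(p,q)^2=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$. The 1-Wasserstein distance is $\mathcal W$. Balls are open, and $B_s=B(0,s)$.

## 3 The singular part of the score

The singular term of [1] has squared size of order $1/t$ along the diffusion, so its energy $\int_0^1|\cdot|^2dt$ is infinite. A term of finite energy is harmless, because by Girsanov's theorem it only reweights trajectories. This gives a meaning to "singular part" that needs no manifold. The next theorem, proved in Appendix D, says when that part is locally affine.

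**Theorem 3.1.** *Let $\mu$ be any probability measure on $\mathbb R^n$, and fix a geometric schedule.*

1. *There are Borel maps $L_k$ from $\mathbb R^n$ to affine planes such that the remainder $\rho_t$ in*
$$\nabla\log p_t(X_t)=\frac{\Pi_{L_k(Y_k)}X_t-X_t}{t}+\rho_t,\qquad t_{k+1}<t\le t_k,\tag{2}$$
*satisfies $\int_0^1|\rho_t|^2dt<\infty$ almost surely on $\{X_0\in R\}$.*

2. *Write $\nabla\log p_t(X_t)=A_tX_t+b_t+\rho_t$. Suppose that on each $(t_{k+1},t_k]$ the matrix $A_t$ and the vector $b_t$ are Borel functions of $(t,Y_0,\dots,Y_k)$ that are bounded in $t$. Then $\int_0^1|\rho_t|^2dt=\infty$ almost surely on $\{X_0\notin R\}$.*

The first claim needs no reach, curvature bound or regularity of the density. The second derives a manifold structure from the form of the score, with no assumption on dimension, density or doubling.

## 4 Methods

### 4.1 Planar steps

Dropping $\rho_t$ from (2) and solving the reverse SDE gives the *planar step*
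$$G_k^L(y)=\mathcal N\Big(r_ky+(1-r_k)\Pi_Ly,\ (1-r_k)t_k\,(P_L+r_kP_L^\perp)\Big).\tag{3}$$
By (1), this is the exact reverse kernel when the data measure is Lebesgue measure on $L$. If $L$ is the single point $\mathbb E[X_0\mid Y_k=y]$, it is the usual DDPM step. It is isotropic exactly when $\dim L\in\{0,n\}$.

### 4.2 Plane-DM: Learn a plane at each noise level

Let the schedule be geometric. Denote by $q_{k,L,y}$ the density of the normalized increment $(Y_{k+1}-y)/\sqrt{(1-r)t_k}$ under (3). *Plane-DM* uses the steps $G_k^{L_k(y)}(y)$ and fits the maps $L_k$ with the quadratic scoring rule [15]:
$$\ell_k(L_k)=\mathbb E\left[(4\pi)^{-n/2}\,r^{-(n-\dim L_k(Y_k))/2}-2\,q_{k,L_k(Y_k),Y_k}\Big(\frac{Y_{k+1}-Y_k}{\sqrt{(1-r)t_k}}\Big)\right].\tag{4}$$
This loss involves only data points and Gaussian noise. The total excess risk is $\mathcal E=\sum_{k\ge0}(\ell_k(L_k)-\inf\ell_k)$, where the infimum runs over all Borel maps.

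Let $\mathrm{err}_N(r)$ be the infimum of $\mathrm{TV}_N$ over all Gaussian samplers, and $\mathrm{err}^{\rm iso}_N(r)$ the infimum over isotropic ones. Both are nondecreasing in $N$.

**Theorem 4.1.** *Let $\mu$ be any probability measure on $\mathbb R^n$.*

1. *For every $r\in(0,1)$,*
$$\lim_{N\to\infty}\mathrm{err}_N(r)\ge1-\mu(R),\qquad\lim_{N\to\infty}\mathrm{err}^{\rm iso}_N(r)\ge1-\mu(R_0\cup R_n).$$

2. *If $r\to1$ and $\mathcal E\to0$, then Plane-DM satisfies $\mathrm{TV}_\infty\to1-\mu(R)$. If only planes of dimension $0$ or $n$ are allowed, in the sampler and in the definition of $\mathcal E$, the limit is $1-\mu(R_0\cup R_n)$.*

The proof is in Appendix E. When $\mu(R)=1$, the second claim implies that the law of the output $\lim_kY_k$, defined arbitrarily if the limit fails to exist, converges to $\mu$ in total variation. No projection onto a given manifold is used.

When $\mu(R)<1$, the proof gives more. On a fixed geometric schedule, $\mathbb P$ is not absolutely continuous with respect to any Gaussian sampler. Hence the variational gap $\mathrm{KL}(\mathbb P\|\mathbb Q)$ diverges as $N\to\infty$.

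## 5 Generation

We now let the schedule be free. Let $N(\sigma_{\min},\varepsilon)$ be the least $N$ for which some schedule with $t_N=\sigma_{\min}^2$ and some Gaussian sampler give $\mathrm{TV}_N\le\varepsilon$. Define $N^{\rm iso}$ in the same way with isotropic samplers.

**Theorem 5.1.** *Let $\mu$ have a density on an embedded $C^2$ submanifold $\mathcal M\subset\mathbb R^n$ of dimension $0<d<n$. Assume that the second fundamental form of $\mathcal M$ is nonzero $\mu$-almost everywhere, and fix $\varepsilon\in(0,1)$. As $\sigma_{\min}\to0$, with constants depending on $\mu$ and $\varepsilon$:*

1. *$N(\sigma_{\min},\varepsilon)=\log_2\log(1/\sigma_{\min})+O(1)$, and planar steps attain this.*
2. *$N^{\rm iso}(\sigma_{\min},\varepsilon)\asymp\log^2(1/\sigma_{\min})$.*

The proof is in Appendix F. At noise level $\sigma$, the posterior occupies a piece of $\mathcal M$ of diameter about $\sigma$, which deviates from a plane by about $\sigma^2$. One Gaussian step can therefore pass from $\sigma$ almost to $\sigma^2$, and no further. An isotropic step must use a single variance where (3) calls for two, and it pays for this mismatch at every scale.

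## 6 Examples

**Smooth manifolds and meshes.** Theorem 5.1 applies to every density on a positive-dimensional $C^2$ submanifold of a sphere. This includes the group $\mathrm{SO}(10)$ studied in [1]. For a density on a triangular mesh, Proposition B.1 applies with $f=0$, and $N(\sigma_{\min},\varepsilon)$ stays bounded. So the curvature assumption cannot be dropped.

**A fractal of integer dimension.** The natural measure on the four-corner Cantor set in $\mathbb R^2$ has dimension one, but $\mu(R)=0$. On any geometric schedule, every Gaussian sampler has $\mathrm{TV}_\infty=1$.

**Moment matching.** The Gaussian step that minimizes the variational objective has the exact mean and covariance of $K_k$. It cannot replace (4) in Theorem 4.1, because distant atoms of small weight inflate the covariance. Appendix G proves the following.

**Proposition 6.1.** *There is a purely atomic measure on $\mathbb R$ for which the moment-matched sampler has $\mathrm{TV}_\infty\ge1/2$ for all the ratios $r=2^{-1/j}$, $j\ge1$.*

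## 7 Related work

**Singularity of the score.** The blow-up was analyzed in [9], and its tangential and normal structure in [1, 10]. Boundary layers of singular measures are treated in [11], and [12] reads the intrinsic dimension from the score. These works start from a given geometric structure. Theorem 3.1 starts from an arbitrary measure and contains a converse.

**Convergence of samplers.** The trajectory bounds of [5, 6] use a number of steps polylogarithmic in $1/\sigma_{\min}$. So does the high-accuracy sampler of [7], whose steps are not Gaussian. Those bounds are explicit in dimension and accuracy, which our doubly logarithmic bound is not. The upper bound in the second claim of Theorem 5.1 is known, and our derivation of it follows [5]. Analyses of the final marginal, such as [8], concern a weaker error than ours.

**Learned transitions.** Covariances of reverse steps are estimated by moment matching in [13]. Scoring rules are used to train diffusion models in [14].

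**Rectifiability.** Square functions detect rectifiability under density assumptions in [19, 20]. Our converse ends by applying a theorem of Azzam, Tolsa and Toro [18] on Tolsa's $\alpha$-numbers [17]. The work here is to derive its two hypotheses from the existence of a Gaussian sampler. The Fourier estimate in Appendix B is a Gaussian form of Dorronsoro's theorem [16]. The scale-by-scale Gaussian comparison in Appendix C is in the spirit of martingale embeddings [23].

## 8 Limitations and future work

The lower bounds concern trajectories and deterministic schedules. They do not rule out a correct final sample reached along a different path. The upper bounds assume population-level accuracy, and their constants are not uniform in $\mu$ or $n$. The loss (4) may be poorly conditioned in high dimension, and we report no experiments. Finite-sample guarantees remain open, as does the corresponding theory for mixture-valued steps.

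## 9 Conclusion

Measured on trajectories, non-isotropic Gaussian steps cross the score singularity of a curved $C^2$ manifold in doubly logarithmically many steps, and this is optimal. On geometric schedules, they can follow the reverse diffusion to zero noise with arbitrarily small error exactly when the data are rectifiable. The planes they need are determined by a loss that does not refer to a manifold.

## A Auxiliary lemmas

All infima over planes or Gaussians may be restricted to countable dense families. They are therefore Borel and have Borel near-minimizers.

**Lemma A.1.** *Let $\mathbb P$ and $\mathbb Q$ be path laws that agree on $\mathcal F_0$ and are equivalent on each $\mathcal F_k$, with density $D_k=d\mathbb Q/d\mathbb P$. Let $h_k$ be the Hellinger distance between their $k$th transition kernels, and put $S_N=\sum_{k<N}h_k^2$. For $N\le\infty$ and $\theta>0$:*

*(i) $\mathrm{TV}_N\ge\mathbb P(S_N>\theta)-e^{-\theta/2}$.*

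*(ii) $\mathrm{TV}_N\le\mathbb P(S_N>\theta)+2\sqrt\theta$.*

*(iii) $\mathbb P$-almost surely, $\lim_kD_k>0$ if and only if $S_\infty<\infty$.*

*Proof.* Claim (iii) is the Kabanov–Liptser–Shiryaev theorem, valid for any discrete filtration [22]. For the others it suffices to take $N$ finite.

We have $\mathbb E_k\sqrt{D_{k+1}/D_k}=1-h_k^2/2$, so $\mathbb E[\sqrt{D_N}\,e^{S_N/2}]\le1$. Hence
$$1-\mathrm{TV}_N=\mathbb E\min(1,D_N)\le\mathbb P(S_N\le\theta)+e^{-\theta/2}.$$

For (ii), assume $\theta<1$. Let $\mathbb Q'$ use the kernel of $\mathbb Q$ at step $k$ if $S_{k+1}\le\theta$, and the kernel of $\mathbb P$ otherwise. The variable $\sqrt{D'_N}/\prod_{k<N}(1-h_k'^2/2)$ has mean one, and the product is at least $1-\theta/2$. Thus $\mathrm{TV}(\mathbb P,\mathbb Q')\le H(\mathbb P,\mathbb Q')\le\sqrt\theta$. Since $\mathbb Q=\mathbb Q'$ on $\{S_N\le\theta\}$, we also have $\mathrm{TV}(\mathbb Q,\mathbb Q')\le\mathbb Q'(S_N>\theta)\le\mathbb P(S_N>\theta)+\sqrt\theta$. ∎

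**Lemma A.2.** *Let $\nu$ have mean $b$, covariance $\Sigma$, third central moment tensor $\kappa$, and sixth central moment at most $M^6$, with $M\ge1$. Let $G=\mathcal N(b',\Sigma')$ and $\delta=H(\nu,G)$. Then:*

- *$\|\kappa\|\le C_nM^3\delta$.*
- *If $\delta\le1/10$, then $|b-b'|+\|\Sigma-\Sigma'\|\le C_nM^3\delta$.*
- *If $\Sigma\succeq aI$ with $a>0$, then $\mathcal W(\nu,\mathcal N(b,\Sigma))\le C_{n,a}M^3\delta$.*

*Proof.* Take $b=0$. The first and last claims are trivial for $\delta>1/10$, so assume $\delta\le1/10$. Then $G(B_{2M})\ge3/4$, which forces $|b'|+\|\Sigma'\|^{1/2}\le CM$. By Cauchy–Schwarz,
$$\Big|\int F\,d(\nu-G)\Big|\le\delta\Big(2\int F^2\,d(\nu+G)\Big)^{1/2}.$$
Apply this to monomials of degree at most three and to 1-Lipschitz functions vanishing at $0$. To conclude, note that the third moments of $G$ are $O(|b'|M^2)$, and that $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le a^{-1/2}\|\Sigma-\Sigma'\|$. ∎

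**Lemma A.3.** *Let the schedule be geometric, and let $\phi_k=\phi_k(Z_k,Z_{k+1})$ be nonnegative and uniformly bounded. If $\sum_k\mathbb E\phi_k=\infty$, then $\sum_k\phi_k=\infty$ almost surely.*

*Proof.* The sequence $(Z_k)$ is a stationary Gaussian Markov chain with one-step correlation $\sqrt r$. Its transition operator has norm $\sqrt r$ on centered $L^2$ functions. So for $j<k$, the correlation of $\phi_j$ and $\phi_k$ is at most $r^{(k-j-1)/2}$ in absolute value. Hence $\operatorname{Var}\sum_{k<N}\phi_k\le C\sum_{k<N}\mathbb E\phi_k$, and Chebyshev's inequality finishes the proof. ∎

## B Planar steps on rectifiable data

**Preparation.** Put
$$\beta_{k,d}(y)=\inf_{\dim L=d}H\big(K_k(y),G_k^L(y)\big),\qquad\beta_k=\min_d\beta_{k,d}.$$
We first recall the standard bound for DDPM steps. Let $\hat x_t=\mathbb E[X_0\mid X_t]$ and $v(t)=\mathbb E|X_0-\hat x_t|^2\le nt$. The score equals $(\hat x_t-X_t)/t$, and $\mathbb E|\hat x_t-\hat x_{t_k}|^2=v(t_k)-v(t)$ for $t\le t_k$. Girsanov's theorem gives
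$$\mathbb E\,\mathrm{KL}\big(K_k(Y_k)\,\big\|\,G_k^{\{\hat x_{t_k}\}}(Y_k)\big)\le\tfrac12\big(t_{k+1}^{-1}-t_k^{-1}\big)\big(v(t_k)-v(t_{k+1})\big).$$
On a geometric schedule, summation by parts yields
$$\sum_{k<N}\mathbb E\,\beta_{k,0}(Y_k)^2\le\sum_{k<N}\mathbb E\,\mathrm{KL}\big(K_k\,\|\,G_k^{\{\hat x_{t_k}\}}\big)\le\frac{n(1-r)}{2r}\Big(1+\log\frac1{t_N}\Big).\tag{5}$$

Call a bounded Borel set $E\subset R_d$ of positive mass a *patch* if two conditions hold:

- In some orthonormal coordinates, $E$ lies on the graph of a compactly supported Lipschitz map $f:\mathbb R^d\to\mathbb R^{n-d}$.
- $\mu|_E\le C\lambda$, where $\lambda$ is the image of Lebesgue measure under $u\mapsto(u,f(u))$.

For $d=0$ or $d=n$, the measure $\lambda$ is a Dirac mass or Lebesgue measure, and the terms involving $f$ below are absent. Up to a null set, $R$ is a countable disjoint union of patches.

**Proposition B.1.** *For each patch $E\subset R_d$ there are a constant $C$ and a function $\psi$ with $\psi(0+)=0$ such that, for every schedule and all indices $k_0<\dots<k_m$,*
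$$\mathbb E\Big[1_E(X_0)\sum_{k_0\le k<k_m}\beta_{k,d}(Y_k)^2\Big]\le\psi(t_{k_0})+C\sum_{i<m}\frac1{t_{k_{i+1}}}\int|\hat f(\omega)|^2\min\big(1,t_{k_i}^2|\omega|^4\big)\,d\omega.\tag{6}$$

*Proof.* Let $p'_t,K'_k$ and $p^\lambda_t,K^\lambda_k$ be the smoothed densities and reverse kernels of $\mu|_E$ and $\lambda$. The left side of (6) is $\sum_k\int\beta_{k,d}^2\,p'_{t_k}$, and
$$\beta_{k,d}^2\le3\,\mathrm{KL}(K_k'\|K_k)+3\,\mathrm{KL}(K_k'\|K_k^\lambda)+3\inf_{\dim L=d}\mathrm{KL}(K_k^\lambda\|G_k^L).$$

The quantity $\mathcal D(t)=\int p_t'\log(p_t'/p_t^\lambda)$ is finite, and it is bounded above uniformly in $t$ because $p_t'\le Cp_t^\lambda$. The chain rule gives
$$\int\mathrm{KL}(K_k'\|K_k^\lambda)\,p'_{t_k}=\mathcal D(t_{k+1})-\mathcal D(t_k).$$
So $\mathcal D$ is monotone, and these terms sum to at most $\mathcal D(0+)-\mathcal D(t_{k_0})$. The same holds with $\mu$ in place of $\lambda$. This defines $\psi$.

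For the third term we may integrate against $p^\lambda_{t_k}$. So let $X_0=(U,f(U))$ have the $\sigma$-finite law $\lambda$, and fix a block $k=k_i$, $l=k_{i+1}$. The vector $v$ of the first $d$ coordinates of $Y_k$ has Lebesgue law, and $U\mid v\sim\mathcal N(v,t_kI_d)$. The best affine approximation of $f$ under this Gaussian is
$$f_v(u)=(f*\gamma_{t_k})(v)+(\nabla f*\gamma_{t_k})(v)\,(u-v).$$

Given $v$, compare the law of $(Y_k,\dots,Y_l)$ with the law obtained by replacing $f$ with $f_v$. In the second model, every step is the planar step for the graph of $f_v$. Given also $U$, the two laws are Gaussian translates with divergence $|f(U)-f_v(U)|^2/(2t_l)$. By data processing, the chain rule and Plancherel's theorem, the block contributes at most
$$\frac1{2t_l}\int\mathbb E\big[|f(U)-f_v(U)|^2\,\big|\,v\big]\,dv=\frac1{2t_l}\int|\hat f(\omega)|^2\Big(1-e^{-t_k|\omega|^2}\big(1+t_k|\omega|^2\big)\Big)d\omega.$$
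Finally, $1-e^{-s}(1+s)\le\min(1,s^2)$. ∎

**Corollary B.2.** *On every geometric schedule, $\sum_k\beta_k(Y_k)^2<\infty$ almost surely on $\{X_0\in R\}$. For each patch $E\subset R_d$,*
$$\lim_{r\to1}\mathbb E\Big[1_E(X_0)\sum_k\min\big(\beta_{k,0}(Y_k),\beta_{k,d}(Y_k)\big)^2\Big]=0.$$

*Proof.* Take $k_i=k_0+ij$, where $j$ is the least integer with $r^j\le1/2$. The last sum in (6) is then at most
$$C\int|\hat f|^2\min\big(|\omega|^2,t_{k_0}|\omega|^4\big)\,d\omega,$$
with $C$ uniform for $r\ge1/4$. Since $\nabla f\in L^2$, this is finite and tends to zero with $t_{k_0}$. The first claim follows.

For the second, let $k_0$ be the first index with $t_{k_0}\le\epsilon$, and use (5) for $k<k_0$. Let $r\to1$ and then $\epsilon\to0$. ∎

## C Gaussian steps force rectifiability

Let $g_k(y)$ be the Hellinger distance from $K_k(y)$ to the set of Gaussians.

**Proposition C.1.** *On a geometric schedule, $\sum_kg_k(Y_k)^2=\infty$ almost surely on $\{X_0\notin R\}$.*

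We use the following result [18, Theorem I]. Define
$$\alpha^d(x,s)=\frac1{s\,\mu(B(x,s))}\ \inf_{c\ge0,\ \dim L=d}\ \sup_\phi\Big|\int\phi\,d\big(\mu-c\mathcal H^d|_L\big)\Big|,$$
where $\phi$ ranges over 1-Lipschitz functions supported in $B(x,s)$. *Let $0<d\le n$. If every $x$ in a Borel set $E$ satisfies $\int_0^1\alpha^d(x,s)^2\,ds/s<\infty$ and $\limsup_{s\to0}\mu(B(x,2s))/\mu(B(x,s))<\infty$, then $\mu|_E$ is $d$-rectifiable.*

**Preparation.** Choose Gaussian kernels $G_k(y)$ with $\delta_k(y):=H(K_k(y),G_k(y))\le g_k(y)+2^{-k}$. Let $\Lambda_k$ be the density $dG_k(Y_k)/dK_k(Y_k)$ evaluated at $Y_{k+1}$, and put
$$\phi_k=\delta_k(Y_k)^2+\min(1,\log^2\Lambda_k)+4^{-k}.$$
We have $\mathbb E_k(1-\sqrt{\Lambda_k})^2=\delta_k(Y_k)^2$. By the conditional Borel–Cantelli lemma, $\sum\phi_k<\infty$ almost surely on $\{\sum g_k(Y_k)^2<\infty\}$. By Lemma A.3, on that event $X_0$ lies almost surely in
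$$\mathcal G=\Big\{x:\ \sum_k\eta_k^2<\infty\Big\},\qquad\eta_k^2=\mathbb E_x\phi_k.$$
It remains to show that $\mu(\mathcal G\setminus R)=0$.

Fix $x\in\mathcal G$ with $\mu(B(x,s))/s^{n+1}\to\infty$ as $s\to0$. This condition holds for $\mu$-almost every $x$. In Steps 1–3 and 5, constants may depend on $x$, and $\epsilon_k$ denotes a square-summable sequence that may change from line to line.

Let $\mu_k$ be the image of $\mu$ under $y\mapsto(y-x)/\sigma_k$. Regard $\delta_k$ as a function of $z=(y-x)/\sigma_k$, and set
$$\Psi_k(z)=\log\int e^{z\cdot u-|u|^2/2}\mu_k(du),\qquad\nu_{k,z}(du)\propto e^{-|u-z|^2/2}\mu_k(du).$$
The function $\Psi_k$ is convex. Its first three derivatives at $z$ are the mean, the covariance and the third central moment of the rescaled posterior $\nu_{k,z}$.

In the coordinate $z'=(Y_{k+1}-x)/\sigma_{k+1}$, formula (1) shows that $K_k$ is the law of
$$\sqrt r\,z+\frac{1-r}{\sqrt r}\,u+\sqrt{1-r}\,\zeta,\qquad u\sim\nu_{k,z}.\tag{7}$$
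By Bayes' rule, its log-density is $\Psi_{k+1}(z')-|z'-\sqrt rz|^2/(2(1-r))$ plus a constant. So if $G_k=\mathcal N(m',\Sigma')$ in this coordinate, then $\log\Lambda_k=q(z')-\Psi_{k+1}(z')$ for a quadratic polynomial $q$ with
$$\nabla^2q=\frac{I}{1-r}-\Sigma'^{-1},\qquad\nabla q(0)=\Sigma'^{-1}m'-\frac{\sqrt r}{1-r}\,z.\tag{8}$$

Say that a quadratic $q$ *fits at level $k$* if $\int_{B_4}\min(1,|\Psi_k-q|^2)\le C_1\eta_{k-1}^2$. Let $\mathcal Z_k$ be the set of $z\in B_1$ for which $\delta_k(z)\le C_1\eta_k$ and the quadratic in (8) fits at level $k+1$. The density of $(Z_k,Z_{k+1})$ is bounded below on $B_1\times B_4$. By Markov's inequality, we may choose $C_1=C_1(n,r)$ so that $\mathcal Z_k$ fills at least half of $B_1$.

We also use the Remez inequality: a quadratic bounded by $a$ on half of a fixed ball has coefficients $O(a)$.

**Step 1: A recursion for fitting quadratics.** The sequence $\mu(B(x,\sigma_k))/\sigma_k^{n+1}$ has infinitely many record values. At a record, $\mu_k(B_s)\le Cs^{n+1}\mu_k(B_1)$ for all $s\ge1$, so $\Psi_k-\Psi_k(0)$ is uniformly bounded on $B_4$. Hence there is $C_0\ge2/(1-r)$ such that, at large records, every fitting quadratic
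$$q_k(z)=c_k+b_k\cdot z+\tfrac12z^TA_kz$$
has $\|A_k\|\le C_0$ and $|b_k|\le C_0$. We start an induction at a large record.

Suppose that $q_k$ fits at level $k$ and $\|A_k\|\le C_0$. No bound on $b_k$ is assumed. The convex function $\Psi_k-c_k-b_k\cdot z$ is bounded by $8C_0+1$ on $B_4$ outside a set of measure $o(1)$. By convexity, it is uniformly bounded on $B_3$. So the laws $\nu_{k,z}$ with $z\in B_1$ have uniformly bounded exponential moments about $b_k$.

Lemma A.2 and (7) now give $\|\nabla^3\Psi_k\|\le C\delta_k$ on $B_1$. By Poincaré's inequality, $\Psi_k$ is within $C\eta_k$ of some quadratic in $W^{2,2}(B_1)$. Comparing that quadratic with $q_k$ by the Remez inequality, we obtain
$$\|\Psi_k-q_k\|_{W^{2,2}(B_1)}\le C\bar\eta_k,\qquad\bar\eta_k=\eta_{k-1}+\eta_k.\tag{9}$$

Hence some $z\in\mathcal Z_k$ satisfies $\nabla\Psi_k(z)=b_k+A_kz+O(\bar\eta_k)$ and $\nabla^2\Psi_k(z)=A_k+O(\bar\eta_k)$. In particular $A_k\succeq-C\bar\eta_kI$. Put $F_k=rI+(1-r)A_k$. By (7) and Lemma A.2, the parameters of $G_k$ at this $z$ are
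$$m'=r^{-1/2}\big(F_kz+(1-r)b_k\big)+O(\bar\eta_k),\qquad\Sigma'=\frac{1-r}rF_k+O(\bar\eta_k).$$
Let $q_{k+1}$ be the corresponding quadratic in (8). It fits at level $k+1$, and
$$A_{k+1}=A_kF_k^{-1}+O(\bar\eta_k),\qquad b_{k+1}=\sqrt r\,F_k^{-1}b_k+O\big(\bar\eta_k(1+|b_k|)\big).\tag{10}$$
The map $\Phi(a)=a/(r+(1-r)a)$ is bounded by $1/(1-r)$ for $a\ge0$. Thus $\|A_{k+1}\|\le C_0$, and the induction continues for all larger $k$.

**Step 2: The recursion selects projections.** By Weyl's inequality, each ordered eigenvalue of $A_k$ obeys $a_{k+1}=\Phi(a_k)+O(\bar\eta_k)$. There are two cases.

- If $a_k\to0$, then $\Phi'(0)=1/r$ gives $|a_k|\le\theta|a_{k+1}|+C\bar\eta_k$ for large $k$, with $\theta<1$. So $(a_k)\in\ell^2$.
- Otherwise $a_k\ge c$ infinitely often, for some $c\in(0,1)$. Since $\Phi$ is increasing and $\Phi(c)>c$, this holds for all large $k$. On $[c,\infty)$ we have $|\Phi(a)-1|\le\theta|a-1|$ with $\theta<1$. So $(a_k-1)\in\ell^2$.

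Let $P_k$ be the spectral projection of $A_k$ onto eigenvalues above $1/2$. Its rank is eventually a constant $d=d(x)$. By (10),
$$\|A_k-P_k\|+\|P_{k+1}-P_k\|\le\epsilon_k.$$

For $u_k=|(I-P_k)b_k|$ and $v_k=|P_kb_k|$, the second relation in (10) becomes
$$v_{k+1}\le\sqrt r\,v_k+\epsilon_k(1+u_k+v_k),\qquad u_k\le\sqrt r\,u_{k+1}+\epsilon_k(1+u_k+v_k).$$
Taking $\ell^2$ norms over $k_0\le k\le N$ gives
$$\Big(1-\sqrt r-2\sup_{k\ge k_0}\epsilon_k\Big)\big(\|u\|+\|v\|\big)\le v_{k_0}+u_N+2\|\epsilon\|.$$
Choose $k_0$ large, and let $N\to\infty$ along records, where $u_N\le C_0$. This proves $(|b_k|)\in\ell^2$.

**Step 3: Doubling and weighted estimates.** Since $b_k$ is bounded, there is $s_0$ with $\nu_{k,0}(B_{s_0})\ge1/2$ for all large $k$. Hence $\mu_k(B_s)\le2e^{s^2/2}\mu_k(B_{s_0})$ for every $s$. It follows that
$$\mu(B(x,2s))\le C\mu(B(x,s))\qquad\text{for all }s>0.\tag{11}$$

The normalizing constant of $\nu_{k,z}$ is at least $e^{-(|z|+1)^2/2}\mu_k(B_1)$. So on $\{|u|\ge4(|z|+1)\}$, the density of $\nu_{k,z}$ with respect to $\mu_k/\mu_k(B_1)$ is at most $e^{-|u|^2/4}$. Together with (11), this gives
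$$\int|u|^m\,d\nu_{k,z}\le C_m(1+|z|)^m\qquad\text{for all }k,z,m.\tag{12}$$

By Lemma A.2, $\|\nabla^3\Psi_k(z)\|\le C(1+|z|)^3\delta_k(z)$ on all of $\mathbb R^n$. The weight $(1+|z|^2)^{-3}\gamma_1(z)$ satisfies a Poincaré inequality, because its potential is uniformly convex outside a compact set. Apply this inequality twice, and identify the constants of integration by (9) and Step 2. The result is
$$\int\Big(|\nabla\Psi_k(z)-P_kz|^2+\|\nabla^2\Psi_k(z)-P_k\|^2\Big)\frac{\gamma_1(z)\,dz}{(1+|z|^2)^3}\le\epsilon_k^2.\tag{13}$$

**Step 4: Removing the smoothing.** Estimate (13) concerns $\mu$ blurred at scale $\sigma_k$. To control $\mu$ itself we use all later steps of the chain. Work under $\mathbb P$ and set
$$U_k=\frac{X_0-Y_k}{\sigma_k}=-Z_k,\qquad\bar U_k=\mathbb E_kU_k,\qquad J_k=\operatorname{Cov}(U_k\mid\mathcal F_k),$$
$$w_k=\mathcal W\big(\operatorname{Law}(U_k\mid\mathcal F_k),\ \mathcal N(\bar U_k,J_k^2)\big).$$

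The increment $\xi_k=(Y_{k+1}-Y_k)/\sigma_k$ satisfies $U_k=\xi_k+\sqrt r\,U_{k+1}$. Its conditional mean is $(1-r)\bar U_k$, and its conditional covariance is $\Gamma_k=(1-r)^2J_k+r(1-r)I$. Let $w_k'$ be the Wasserstein distance from its conditional law to the Gaussian with these moments. Define the $\mathcal F_{k+1}$-measurable defects
$$\Theta_k=\xi_k+\sqrt r\,\bar U_{k+1}-\bar U_k-J_k(\xi_k-\mathbb E_k\xi_k),$$
$$e_k=|\Theta_k|+\|J_{k+1}-J_k\|+\|J_k-J_k^2\|+\|J_k\|\,w_k'.$$

Starting from $U_k=\xi_k+\sqrt rU_{k+1}$, we make three replacements and record their cost in $\mathcal W$, given $\mathcal F_k$.

1. Replace $U_{k+1}$ by $\bar U_{k+1}+J_{k+1}\zeta$, with $\zeta$ an independent standard Gaussian. This costs at most $\sqrt r\,\mathbb E_kw_{k+1}$.
2. Drop $\Theta_k$ and replace $J_{k+1}$ by $J_k$. This costs at most $C\,\mathbb E_ke_k$ and leaves $\bar U_k+J_k(\xi_k-\mathbb E_k\xi_k+\sqrt r\,\zeta)$.
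3. Replace $\xi_k$ by its matching Gaussian, at cost $\|J_k\|w_k'$.

The result is Gaussian with mean $\bar U_k$ and covariance $J_k^2(\Gamma_k+rI)=J_k^2\big(I+(1-r)^2(J_k-I)\big)$. It lies within $C\|J_k-J_k^2\|$ of $\mathcal N(\bar U_k,J_k^2)$. Therefore
$$w_k\le\sqrt r\,\mathbb E_kw_{k+1}+C\,\mathbb E_ke_k.\tag{14}$$

Next we show that the defects are summable after weighting. Put
$$V_k=1+|Z_k|+|Z_{k+1}|,\qquad\Omega_k=\mathbb E_kV_k^{10}+\mathbb E_{k+1}V_k^{10},\qquad\chi_k=e_k^2/\Omega_k.$$
Jensen's inequality gives $e_k\le C\Omega_k^{3/10}$, so $\chi_k\le C$.

Given $X_0=x$, we have $\bar U_k=\nabla\Psi_k(Z_k)-Z_k$ and $J_k=\nabla^2\Psi_k(Z_k)$. The first three terms of $e_k$ vanish when $\nabla\Psi_k$ and $\nabla\Psi_{k+1}$ both equal $z\mapsto P_kz$. By (12), they are therefore at most $CV_k^2$ times the sum of $\|P_{k+1}-P_k\|$ and the errors appearing in (13) at levels $k$ and $k+1$. The last term of $e_k$ is at most $CV_k^5\delta_k$, by Lemma A.2. Hence
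$$\sum_k\mathbb E_x\big[e_k^2V_k^{-10}\big]<\infty\qquad\text{for almost every }x\in\mathcal G.$$

Let $E$ be the set where this sum is at most $\theta$, and let $\pi_k=\mathbb E_k1_E(X_0)$. By Cauchy–Schwarz, $\pi_{k+1}^2\le\Omega_k\,\mathbb E_{k+1}[1_E(X_0)V_k^{-10}]$. So $\mathbb E\sum_k\pi_{k+1}^2\chi_k\le\theta$. Since $\pi_k\to1_E(X_0)$ and $\theta$ is arbitrary,
$$\sum_k\chi_k<\infty\qquad\text{almost surely on }\{X_0\in\mathcal G\}.\tag{15}$$

Put $M_k=1+\mathbb E_k|Z_k|^{10}$. The vector $Z_{k+j}-r^{j/2}Z_k$ is Gaussian and independent of $(X_0,Z_0,\dots,Z_k)$. Hence $\mathbb E_k\Omega_{k+j}+\mathbb E_kw_{k+j}\le CM_k$ for all $j\ge0$. Iterating (14) and using Cauchy–Schwarz, we get
$$\frac{w_k^2}{M_k}\le C\sum_{j\ge0}r^{j/2}\,\mathbb E_k\chi_{k+j}.$$

Let $\tau$ be the first $k$ with $\sum_{i<k}\chi_i>\theta$. It is a stopping time, and $\sum_{k<\tau}\chi_{k+j}\le\theta+C(j+1)$. Consequently $\mathbb E\sum_{k<\tau}w_k^2/M_k<\infty$. By (15), letting $\theta\to\infty$ shows that $\sum_kw_k^2/M_k<\infty$ almost surely on $\{X_0\in\mathcal G\}$. The summands are uniformly bounded functions of $Y_k$, so Lemma A.3 gives
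$$\sum_k\mathbb E_x\big[w_k^2/M_k\big]<\infty\qquad\text{for almost every }x\in\mathcal G.\tag{16}$$

**Step 5: Conclusion.** Fix such an $x$. By (12), $M_k$ is uniformly bounded when $Z_k\in B_1$. By (13) and (16), there are points $z_k\in B_1$ with
$$\mathcal W\big(\nu_{k,z_k},\ \mathcal N(P_kz_k,P_k)\big)\le\epsilon_k.\tag{17}$$
The Gaussian here is proportional to $e^{-|u-z_k|^2/2}\,\mathcal H^d|_{\operatorname{range}P_k}$.

Suppose $d\ge1$. Test (17) against $\phi(u)e^{|u-z_k|^2/2}$, where $\phi$ is 1-Lipschitz and supported in $B_1$. By (11), the normalizing constant of $\nu_{k,z_k}$ is at most $C\mu(B(x,\sigma_{k+1}))$. We obtain $\alpha^d(x,s)\le C\epsilon_k$ for $\sigma_{k+1}\le s\le\sigma_k$. Together with (11), the theorem of [18] shows that almost every such $x$ lies in $R_d$.

Suppose $d=0$. Then (17) implies
$$\mu\big(B(x,2s)\setminus B(x,s/2)\big)<\mu\big(B(x,s/2)\big)$$
for all small $s$. Two points at distance $s$ cannot both satisfy this inequality, because the inner ball of each lies in the annulus of the other. So these points form a countable set, and almost all of them lie in $R_0$. ∎

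## D Proof of Theorem 3.1

**Preparation.** Let $\mathbb Q$ be the law of the reverse SDE with the score replaced by the affine field. Its transitions between grid times are nondegenerate Gaussians. On each interval $[t_{k+1},t_k]$, both equations have locally bounded drifts and unique nonexploding solutions.

By Girsanov's theorem, the density of $\mathbb Q$ on $\sigma(X_t:t_k\le t\le1)$ is the stochastic exponential of a local martingale with quadratic variation $\int_{t_k}^1|\rho_t|^2dt$. It has a positive limit exactly when $\int_0^1|\rho_t|^2dt<\infty$. By Lemma A.1(iii), this happens exactly when $\sum_k\tilde h_k^2<\infty$, where $\tilde h_k$ is the Hellinger distance between the conditional laws of the $k$th path segment.

**Proof of the first claim.** Choose $L_k$ with $H(K_k,G_k^{L_k})\le\beta_k+2^{-k}$. Both segments are time reversals of Brownian motion, so given their endpoints both are Brownian bridges. Hence $\tilde h_k=H(K_k,G_k^{L_k})$, and Corollary B.2 applies.

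**Proof of the second claim.** Data processing gives $\tilde h_k\ge g_k(Y_k)$, and Proposition C.1 applies. ∎

## E Proof of Theorem 4.1

**Preparation.** Here the schedule is arbitrary. Let $i_k(y)$ be the Hellinger distance from $K_k(y)$ to the isotropic Gaussians, and put $R'=\bigcup_{0<d<n}R_d$.

Call $(t,y)$ *regular* if the law of $X_0/\sqrt t$ given $X_t=y$ satisfies two conditions:

- Its covariance $J$ is within $1/4$, in operator norm, of an orthogonal projection other than $0$ and $I$.
- Its sixth central moment is at most twice that of $\mathcal N(0,I_n)$.

Suppose $(t_k,y)$ is regular. By (1), the normalized increment has bounded sixth central moment and covariance $(1-r_k)J+r_kI$. The extreme eigenvalues of this matrix differ by at least $(1-r_k)/2$. Lemma A.2 then gives $i_k(y)\ge c_n(1-r_k)$.

At $\mu$-almost every $x\in R_d$, the measures $s^{-d}\mu(x+s\,\cdot)$ converge to a positive multiple of $\mathcal H^d$ on the approximate tangent plane, and $\mu(B(x,s))\le C_xs^d$ for all $s$ [21, Chapters 2 and 16]. Let $P_x$ be the projection onto that plane. Then, for each $z$ and with convergence of all moments,
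$$\operatorname{Law}\Big(\frac{X_0-x}{\sqrt t}\ \Big|\ X_t=x+\sqrt t\,z\Big)\longrightarrow\mathcal N(P_xz,P_x)\qquad(t\to0).\tag{18}$$

So for each $\kappa>0$ there is $t_*$ such that $\mathbb P(X_0\in R',\ (t,X_t)\text{ not regular})\le\kappa$ for all $t\le t_*$. By Markov's inequality, on $\{X_0\in R'\}$ and outside an event of probability at most $2\kappa$,
$$\sum_{k<N}i_k(Y_k)^2\ge\frac{c_n^2}2\sum_{k<N:\ t_k\le t_*}(1-r_k)^2.\tag{19}$$

**Proof of the first claim.** Every Gaussian sampler has $S_N\ge\sum_{k<N}g_k(Y_k)^2$. Apply Proposition C.1 and Lemma A.1(i), letting $N\to\infty$ and then $\theta\to\infty$.

Every isotropic sampler has $S_N\ge\sum_{k<N}i_k(Y_k)^2$. This sum diverges almost surely on $\{X_0\in R'\}$ by (19), and on $\{X_0\notin R\}$ because $i_k\ge g_k$. The same argument gives the second bound.

**Proof of the second claim.** Let $r\ge1/2$. Given $Y_k=y$, let $q$ be the true density of the normalized increment, and abbreviate $q_L=q_{k,L,y}$. The conditional value of (4) is $\|q_L-q\|_2^2-\|q\|_2^2$.

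All these densities are bounded by $\pi^{-n/2}$, so $\|q-q_L\|_2\le C_nH(q,q_L)$. For Gaussians with covariances between $I/2$ and $I$, the Hellinger and $L^2$ distances are both comparable to $\min(1,|b-b'|+\|\Sigma-\Sigma'\|)$. So $H(q_L,q_{L'})\le C_n\|q_L-q_{L'}\|_2$. The triangle inequality now gives
$$H(q,q_{L_k(y)})^2\le C_n\Big(\beta_k(y)^2+\|q-q_{L_k(y)}\|_2^2-\inf_L\|q-q_L\|_2^2\Big).$$

Summing over $k$ and using Corollary B.2 together with $\mathcal E\to0$, we find $\mathbb E[1_E(X_0)S_\infty]\to0$ for each patch $E$. Thus $\limsup_{r\to1}\mathbb P(S_\infty>\theta)\le1-\mu(R)$ for every $\theta>0$. Lemma A.1(ii) and the first claim identify the limit. For the restricted sampler, use only the patches in $R_0\cup R_n$. ∎

## F Proof of Theorem 5.1

**Preparation.** We claim that there is $c\in(0,1)$, depending on $\mu$ and $\varepsilon$, such that $\mathrm{TV}_N\le\varepsilon$ forces, for all $k<N$,
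$$t_{k+1}\ge c\,t_k^2\quad\text{for Gaussian samplers},\qquad t_{k+1}\ge c\,t_k\quad\text{for isotropic samplers}.\tag{20}$$

Let $o(y)$ be the supremum of $\int\min(K_k(y),G)$ over the allowed Gaussians $G$. For $\theta\ge1$,
$$1-\mathrm{TV}_N\le\mathbb E\min(1,D_{k+1})\le\mathbb P(D_k>\theta)+\theta\,\mathbb E\,o(Y_k)\le\theta^{-1}+\theta\,\mathbb E\,o(Y_k).$$
So it suffices to show that $\mathbb E\,o\to0$ along every sequence of steps $(t,t')$ with $t'/t^2\to0$, or with $t'/t\to0$ in the isotropic case. We use two facts.

First, suppose that laws $\nu_j$ converge weakly to a law singular to every allowed Gaussian, degenerate ones included. Then their overlaps with the allowed Gaussians tend to zero. Indeed, Gaussians $G_j$ with overlap bounded below keep positive mass on a fixed ball, so their parameters are bounded. A subsequence of $\min(\nu_j,G_j)$ would then converge to a nonzero measure dominated by both limits.

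Second, consider a law with a density on a $d$-dimensional $C^2$ manifold, carried by points where the second fundamental form $\mathrm{II}$ is nonzero. It is singular to every Gaussian. This is clear if the support $L$ of the Gaussian has dimension other than $d$. If $\dim L=d$, then $\mathrm{II}$ vanishes almost everywhere on the intersection with $L$, because the first and second derivatives of a $C^2$ function vanish almost everywhere on its zero set.

Now write $y=x+\sqrt t\,z$, fix a typical $x$ and any $z$, and pass to a subsequence along which $t$ converges.

- If the limit of $t$ is positive, the kernel converges to a posterior law equivalent to $\mu$.
- If $t\to0$ and $t'/t^2\to0$, center the kernel at $x+(t'/t)(y-x)$. Divide the tangential coordinates at $x$ by $\sqrt t$ and the normal ones by $t$. By (1) and (18), the limit is the law of $(u,\tfrac12\mathrm{II}_x(u,u))$ with $u\sim\mathcal N(P_xz,P_x)$.
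- If $t\to0$ and $t'/t\to0$, use the same center and divide all coordinates by $\sqrt t$. The limit is $\mathcal N(P_xz,P_x)$.

The first two limits are singular to all Gaussians, and the third to all isotropic ones. Dominated convergence gives $\mathbb E\,o\to0$, which proves (20). Below, $T=\log(1/\sigma_{\min}^2)$.

**Proof of the first claim.** By (20), $ct_{k+1}\ge(ct_k)^2$. So $ct_N\ge c^{2^N}$, and $N\ge\log_2T-C$.

For the upper bound, choose finitely many patches of total mass at least $1-\varepsilon/4$, each with $f\in C_c^2$. For such $f$, a step from $t$ to $t'$ contributes at most $Ct^2/t'$ to the last sum in (6).

Use a geometric schedule from $1$ down to a level $s_0$, and continue with $s_{j+1}=a\,2^js_j^2$, where $a\ge1$ and $2as_0\le1/2$. Then $\sum_js_j^2/s_{j+1}=2/a$. The quantity $a\,2^{j+1}s_j$ is squared at each step, so $s_j$ decreases and $s_j\le2^{-2^j}$. Stop at the first level that is at most $\sigma_{\min}^2$, and raise it to $\sigma_{\min}^2$. This only improves the bound (6). The second phase has at most $\log_2T+C$ steps.

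Put $\theta=\varepsilon^2/16$. Choose $a$ large, then $s_0$ small, then the geometric ratio close to one, all independently of $\sigma_{\min}$. By (5) and (6), nearly optimal planar steps make the expectation of $S_N$ on the chosen patches at most $\theta\varepsilon/4$. Then $\mathbb P(S_N>\theta)\le\varepsilon/2$, and Lemma A.1(ii) gives $\mathrm{TV}_N\le\varepsilon$.

**Proof of the second claim.** The upper bound follows from (5) with $r=e^{-T/N}$ and $N=\lceil CT^2\rceil$.

For the lower bound, (20) gives $r_k\ge c$, and hence $1-r_k\ge c\log(1/r_k)$. Take $\kappa=(1-\varepsilon)/4$ in (19). The numbers $\log(1/r_k)$ with $t_k\le t_*$ sum to at least $T-C$. By Cauchy–Schwarz, (19) and Lemma A.1(i),
$$\varepsilon\ge1-2\kappa-\exp\big(-c'(T-C)^2/N\big).$$
This forces $N\ge c''T^2$ for large $T$. ∎

## G Proof of Proposition 6.1

For $k\ge2$, let $m_k$ be proportional to $1/(k\log^{3/2}k)$, with $\sum_km_k=1/2$. Put $a_k=\sqrt{2\log(1/m_k)}$ and
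$$\mu=\tfrac12\delta_0+\sum_{k\ge2}m_k\,\delta_{a_k2^{-k/2}}.$$
Every schedule in the statement contains the times $2^{-k}$. Let $Z_k$ be the normalized noise at time $2^{-k}$, and let $\pi_k$ be the posterior mass of $0$ at that time. On $\{X_0=0\}$, we have $\pi_k\to1$ almost surely.

On this event, the posterior odds of the $k$th atom against $0$ are at least $2e^{a_k(Z_k-a_k)}$. They are therefore at least $2a_k^{-2}$ whenever $Z_k\ge a_k-2\log a_k/a_k$. This has probability of order $a_km_k\asymp1/(k\log k)$. By Lemma A.3, it happens infinitely often. At those times the normalized posterior variance is at least $2\pi_k^2$, which exceeds $1$ for large $k$.

The true step from such a time is within total variation $1-\pi_k$ of the planar step with $L=\{0\}$. By (1), the moment-matched step has at least $1/r$ times the variance of that planar step. So the Hellinger distances between the true and the moment-matched steps do not tend to zero. Thus $S_\infty=\infty$ almost surely on $\{X_0=0\}$, and Lemma A.1(i) gives $\mathrm{TV}_\infty\ge1/2$. ∎
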